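# How many mixing layers does a universal transformer need? A gap theorem and an iterated-logarithm hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of token-mixing layers that a universal transformer-type architecture on $n$ tokens needs to reach $L^p$ accuracy $\varepsilon$ when token-wise feedforward layers are not counted. The mixers may be any continuous maps with a trainable output scale. We prove that this number is either bounded by a constant depending only on $n$, or lies between $c\log^{(n)}(1/\varepsilon)$ and $C\log(1/\varepsilon)$, where $\log^{(n)}$ is the $n$-fold iterated logarithm. Both bounds are sharp: for each $k\le n$, some smooth permutation-equivariant mixer needs $\Theta(\log^{(k)}(1/\varepsilon))$ layers. The lower bound rests on a canonical Ramsey theorem for chains of equivalence relations, with optimal dependence on the length of the chain. As an application, ReLU attention with a frozen nonzero score matrix needs either at most two layers or $\Theta(\log(1/\varepsilon))$ layers, according to a sign condition on the matrix.

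## 1 Introduction

A transformer alternates feedforward layers, which treat each token separately, with mixing layers, which let tokens interact. Cheng, Lin, Shen and Li [1] studied this design with an arbitrary family of mixers in place of attention. They showed that the universal approximation property (UAP) holds once the mixers can distinguish tokens that occur in different contexts.

For several mechanisms, a fixed number of mixing layers serves every accuracy. One layer suffices for softmax attention [2], and [1] extends this to many kernels by analyticity in the parameters. Whether such bounds survive without analyticity is left open in [1]. Since that framework covers all mixers, it also lets us ask a more basic question: *as the error tends to zero, at what rates can the required number of mixing layers grow?*

One might expect that a suitably weak mixer could produce any rate. We show that the possible rates are confined to a range, and that the number of tokens determines its lower end.

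- **A gap theorem (Theorem 1).** Every universal architecture reaches accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ mixing layers. If $o(\log^{(n)}(1/\varepsilon))$ layers suffice, then so does a number depending only on $n$.
- **A hierarchy (Theorem 2).** Each of the rates $\log(1/\varepsilon),\ \log\log(1/\varepsilon),\dots,\log^{(n)}(1/\varepsilon)$ is attained by a smooth mixer with one trainable scalar.
- **A Ramsey theorem (Theorem 3).** A chain of $r$ equivalence relations on $n$-sets can be made canonical on a set of fixed size at the cost of $n$ exponentials in $r$.
- **Applications (Section 4).** We determine the rate for ReLU attention with any frozen nonzero score matrix. We also answer the question of [1] in the negative.

Related work is reviewed in Appendix A, and the proofs are in Appendices B and C.

## 2 Problem formulation

Fix $n,d\ge2$ and $1\le p<\infty$. A sample $X\in\mathbb R^{d\times n}$ has tokens $[X]_1,\dots,[X]_n$. We write $[N]=\{1,\dots,N\}$. The $k$-fold iterates of $\log_2$ and of $x\mapsto2^x$ are $\log^{(k)}$ and $\exp^{(k)}$.

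### 2.1 Architecture and mixing depth

As in [1], a *network* is a finite composition of blocks
$$(\mathrm{Id}+h^{\otimes n})\circ(\mathrm{Id}+g),\qquad g\in\mathcal G,\ h\in\mathcal H,$$
where $h^{\otimes n}$ applies $h$ to each token. We make two standing assumptions.

- $\mathcal H$ consists of continuous maps $\mathbb R^d\to\mathbb R^d$. It contains a non-affine Lipschitz map and is closed under $h\mapsto Wh(A\,\cdot-b)$ for all $W,A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$.
- $\mathcal G$ is a nonempty family of continuous maps $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$, and $\lambda g\in\mathcal G$ whenever $g\in\mathcal G$ and $0\le\lambda\le1$.

The scaling property holds for any attention layer with a trainable value matrix. The *mixing depth* of a network is its number of blocks with $g\ne0$. Any number of feedforward layers may stand before, between and after the mixing layers.

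Let $G\le S_n$ act by permuting tokens. The architecture has the *$G$-UAP* if networks approximate every continuous $G$-equivariant map in $L^p$ on every compact set.

**Definition 1.** Let $\Omega=[0,1]^{d\times n}$. For $F:\Omega\to\mathbb R^{d\times n}$, let $M(F,\varepsilon)$ be the least mixing depth of a network $T$ with $\|T-F\|_{L^p(\Omega)}\le\varepsilon$. Let $M(\varepsilon)$ be the supremum of $M(F,\varepsilon)$ over all $G$-equivariant, $1$-Lipschitz $F$ with $|F|\le1$.

### 2.2 Distinguishing tokens over a finite vocabulary

A *word* over $[N]$ is a tuple $u=(u_1,\dots,u_n)$ of distinct *labels* in $[N]$. A *site* is a pair $(u,i)$ with $i\in[n]$. Sites $(u,i)$ and $(v,j)$ are *equivalent* if $u_i=v_j$ and $v=u\circ\sigma$ for some $\sigma\in G$.

**Definition 2.** An *$r$-round protocol* assigns states to sites by $s_0(u,i)=u_i$ and
$$s_t(u,i)=\Big(s_{t-1}(u,i),\ \big[g_t\big(f_t(s_{t-1}(u,1)),\dots,f_t(s_{t-1}(u,n))\big)\big]_i\Big),\qquad 1\le t\le r .$$
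Here $g_t\in\mathcal G$, and $f_t$ is any map from states to $\mathbb R^d$. The protocol is *complete* if inequivalent sites have different final states. Let $D(N)$ be the least number of rounds of a complete protocol over $[N]$, or $\infty$ if there is none.

In words, each site *sends* a point determined by its state and records the vector that it *receives* from the mixer. The function $D$ is nondecreasing. It is a quantitative form of token distinguishability [1], with feedforward layers allowed between the mixers.

## 3 Main results

Up to a polynomial change of variable, the two notions of depth agree.

**Proposition 1.** *There are $c,C>0$ and a polynomial map $F_*$ in the class of Definition 1, all independent of $\mathcal G$ and $\mathcal H$, such that for small $\varepsilon$,*
$$D(\lfloor\varepsilon^{-c}\rfloor)\le M(F_*,\varepsilon)\le M(\varepsilon)\le D(\lceil\varepsilon^{-C}\rceil).$$
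*The $G$-UAP holds if and only if $D(N)<\infty$ for all $N$. If $D(N)\le r$ for all $N$, then the networks of mixing depth at most $r$ already have the $G$-UAP.*

Hence every lower bound below holds for one fixed polynomial target.

**Theorem 1.** *If the architecture has the $G$-UAP, then exactly one of the following holds.*

1. *The networks of mixing depth at most $r_n=n^2(2n)^{2n}$ have the $G$-UAP.*
2. *There are $c,C>0$ such that for all small $\varepsilon$,*
$$c\log^{(n)}(1/\varepsilon)\le M(\varepsilon)\le C\log(1/\varepsilon).$$

Neither bound in the second case can be improved, even for smooth mixers.

**Theorem 2.** *Let $G=S_n$. For each $1\le k\le n$ there is a $C^\infty$, $S_n$-equivariant map $g$ such that $\mathcal G=\{\lambda g:\lambda\in\mathbb R\}$ has the $S_n$-UAP and*
$$M(\varepsilon)=\Theta\big(\log^{(k)}(1/\varepsilon)\big).$$

Together, the two theorems show that the rate $\log^{(k)}(1/\varepsilon)$ occurs on $n$ tokens if and only if $k\le n$.

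The gap arises as follows. If a protocol is short compared with its vocabulary, then on some small set of labels the equalities between its states depend only on the order of the labels. Such a protocol can be reproduced over any vocabulary. The next theorem says how short the protocol must be.

The *type* of a pair $(S,T)$ of sets of integers is the relative order of their entries, including equalities. An *ultrametric* is a symmetric function $\rho$ with $\rho(a,a)=0$ and $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$. We allow distinct points at distance zero. An ultrametric with finitely many values encodes a chain of equivalence relations.

**Theorem 3.** *For $n\ge2$ and $K,m\ge1$ there is $C$ with the following property. Let $r\ge1$ and $N\ge\exp^{(n)}(Cr)$. Let $\varphi_1,\dots,\varphi_K$ map the $n$-subsets of $[N]$ into an ultrametric space with distances in $\{0,\dots,r\}$. Then there is an $m$-set $B\subset[N]$ such that, for $n$-sets $S,T\subset B$, the distance $\rho(\varphi_i(S),\varphi_j(T))$ depends only on $i$, $j$ and the type of $(S,T)$.*

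Applying Ramsey's theorem directly to $2n$-sets gives about twice as many exponentials. The dependence on $r$ in Theorem 3 is optimal up to the constant $C$: a bound $\exp^{(n)}(o(r))$ would improve Theorem 1 and contradict Theorem 2.

## 4 Applications to specific mixers

### 4.1 ReLU attention with frozen scores

ReLU has been proposed as a replacement for softmax [3], and attention with frozen queries and keys is studied in [4]. Combining the two gives
$$[g(X)]_i=W\sum_{j=1}^n\psi\big([X]_i^\top A[X]_j\big)[X]_j,\qquad\psi(t)=\max\{t,0\},\tag{1}$$
where $A\ne0$ is fixed and $W\in\mathbb R^{d\times d}$ is trainable.

**Corollary 1.** *The family (1) has the $S_n$-UAP. If $x^\top Ax<0$ whenever $Ax\ne0$, then $M(\varepsilon)=\Theta(\log(1/\varepsilon))$. Otherwise mixing depth two suffices for the $S_n$-UAP.*

For example, one layer suffices for $A=I$, while $A=-I$ has the largest growth rate possible for a universal architecture.

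### 4.2 The role of analyticity

By [1, Theorem 2], if $\mathcal G$ is analytic in its parameters and $m$ mixing layers distinguish the tokens of any two samples, then $m$ mixing layers give the UAP. The first part below shows that analyticity cannot be dropped.

**Corollary 2.**

1. *There is a family of smooth $S_n$-equivariant mixers with $M(\varepsilon)=\Theta(\log(1/\varepsilon))$ and the following property. If $X$ and $Y$ each have distinct tokens and lie in different $S_n$-orbits, then some single layer $\mathrm{Id}+g$ makes all their $2n$ tokens distinct.*
2. *If every $g\in\mathcal G$ is real analytic in $X$, then $D(N)=D(2n)$ for all $N\ge2n$. In particular, the $G$-UAP then implies the first case of Theorem 1.*

The non-analytic mechanism named in [1], the linear attention of [5] without a mask, has $D(N)\le1$ for $G=S_n$. With zero query and key matrices it computes the mean of the tokens. If label $a$ sends $2^ae_1$, this mean identifies the set of labels, as in Deep Sets [6].

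### 4.3 A mixer governed by a Ramsey number

Iterated logarithms are not the only rates. Let $R_q(3)$ be the least $N$ such that every $q$-colouring of the pairs in $[N]$ has a monochromatic triangle.

**Corollary 3.** *For $n=2$ and $G=S_2$ there is a smooth equivariant $g$ such that $\mathcal G=\{\lambda g:\lambda\in\mathbb R\}$ satisfies*
$$q(N)-1\le D(N)\le q(N),\qquad q(N)=\min\{q:R_q(3)>N\}.$$

The bound $R_q(3)\le3\,q!$ is classical. The bound $R_q(3)\ge q^{q/3-o(q)}$ was obtained by OpenAI in 2026; see [7] for an extension to odd cycles. With these two bounds and Proposition 1, this mixer has
$$M(\varepsilon)=\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

## 5 Conclusion

We have determined the fastest and the slowest unbounded growth of mixing depth among universal architectures on $n$ tokens. The results have three limitations. First, the upper bounds use exact real arithmetic and do not count feedforward layers; the lower bounds hold despite these allowances. Second, $n$ is fixed, and we have not optimized $r_n$ or the other constants. Third, we do not list all rates between the two extremes. Corollary 3 shows that such a list must take multicolour Ramsey numbers into account.

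## A Related work

**Approximation by transformers.** The route to the UAP through quantization and contextual mappings is due to Yun et al. [8], and our upper bound in Proposition 1 follows its form in [1]. Constant mixing depth is proved in [2, 1], and approximation rates for standard attention in [9]. Interpolation with a few fixed mixers is studied in [10, 11]. Depth separations such as [12, 13] restrict the size of the network. We know of no earlier lower bound on mixing depth that grows with the accuracy at fixed sequence length when the feedforward layers are unrestricted.

**Distributed computing.** Reading layers as communication rounds is familiar from [14, 12]. Naor and Stockmeyer [15] used Ramsey's theorem to make local algorithms order-invariant, and Chang and Pettie [16] used this idea to prove complexity gaps. We adopt it in Theorem 1. In those works the graph grows and messages are unrestricted. Here the number of parties is fixed, and the obstacle is the channel.

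**Canonical Ramsey theory.** Canonization of one equivalence relation is the Erdős–Rado theorem [17]. Shelah [18] found the correct number of exponentials as a function of the size of the canonical set. From his proof we take the plan of eliminating the last coordinate repeatedly while tracking neighbouring sets and a monotonicity property. Theorem 3 concerns a different parameter, the length of a chain. It also compares different maps $\varphi_i$ on sets that are not neighbours.

## B Proofs of the main results

### B.1 Proof of Proposition 1

A *feedforward map* is a finite composition of maps $\mathrm{Id}+h$ with $h\in\mathcal H$. We use two facts from [21, 22], recorded in [1, Propositions 2 and 3].

- **(F1)** On a finite subset of $\mathbb R^d$, feedforward maps approximate any prescribed values arbitrarily well.
- **(F2)** If $q:\mathbb R\to\mathbb R$ is continuous and nondecreasing, feedforward maps approximate its coordinatewise extension uniformly on compact sets.

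**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct, and put $X_u=(x_{u_1},\dots,x_{u_n})$. Then $D(N)\le r$ if and only if some network $T$ of mixing depth at most $r$ has $[T(X_u)]_i\ne[T(X_v)]_j$ for all inequivalent sites $(u,i),(v,j)$.*

*Proof.* Given $T$, let each site send in round $t$ its token just before the $t$-th mixing layer. The token after that layer is the sum of the vectors sent and received. By induction, the token is always a function of the state. So this defines a protocol, and it is complete.

Conversely, take a complete protocol. We build networks $T_t$ of mixing depth at most $t$ such that the value $[T_t(X_u)]_i$ determines $s_t(u,i)$. Take $T_0=\mathrm{Id}$. Let $W$ be the finite set of tokens produced by $T_{t-1}$, and let $s(w)$ be the state determined by $w\in W$. Let $\Delta>0$ be a lower bound for the distances between distinct vectors received in round $t$.

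By (F1), there is a feedforward map $f$ that is injective on $W$ and has $f(w)$ as close to $f_t(s(w))$ as we wish. Since $g_t$ is continuous, we can arrange that
$$e(u,i)=[g_t(f^{\otimes n}(T_{t-1}(X_u)))]_i$$
is within $\Delta/3$ of the vector received at $(u,i)$, for every site. Put $T_t=(\mathrm{Id}+\lambda g_t)\circ f^{\otimes n}\circ T_{t-1}$. The new token is $f(w)+\lambda e(u,i)$. For small $\lambda>0$ it determines $w$, hence $e(u,i)$, hence $s_t(u,i)$. ∎

**Upper bound.** Take as vocabulary the $N=L^d$ points of $\{0,1/L,\dots,(L-1)/L\}^d$. An equivariant target $F$ has the same value $[F(X_u)]_i$ at equivalent sites. Follow the network of Lemma 1 by a feedforward map from (F1). Let this map send each token arising from a word near its target value, and every other token arising from a grid point near $0$. We obtain a network $T$ of mixing depth at most $D(N)$ such that

- $|T-F|\le1/L$ at the grid points with distinct tokens;
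- all output tokens have norm at most $2$ at the other grid points.

Let $q_\alpha$ be continuous and nondecreasing, with values in $[0,1]$, and equal to $j/L$ on $[j/L,(j+\alpha)/L]$ for $0\le j<L$. As $\alpha\uparrow1$, bounded convergence shows that $T\circ q_\alpha$ tends in $L^p(\Omega)$ to the step function whose value on each grid cell is the value of $T$ at its lower corner. The cells whose corner has a repeated token have total measure at most $\binom n2/N$. So this step function is within $O(L^{-1/p})$ of $F$.

Fix $\alpha$ near $1$ and replace $q_\alpha$ by a feedforward map, using (F2) and the continuity of $T$. This proves $M(\varepsilon)\le D(\lceil\varepsilon^{-C}\rceil)$. The same construction works for any continuous equivariant target on any cube $[-s,s]^{d\times n}$. Hence finiteness of $D$ gives the $G$-UAP, and $D\le r$ gives it at mixing depth $r$.

**Lower bound.** Let $\xi_j$ be the first coordinate of $[X]_j$, and put
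$$[F_*(X)]_i=\kappa\Big(\xi_i+\sum_{\sigma\in G}\prod_{j=1}^n\xi_{\sigma(j)}^{\,j}\Big)e_1 .$$
For small $\kappa>0$, this map is in the class of Definition 1. Regard $[F_*(X_u)]_i$ as a polynomial in the first coordinates of $x_1,\dots,x_N$. Its linear term determines $u_i$, and its other terms determine $\{u\circ\sigma:\sigma\in G\}$. So for inequivalent sites the difference of these polynomials is nonzero. Up to renaming variables, it belongs to a finite list independent of $N$.

For a nonzero polynomial $P$ of degree at most $b$, the set $\{|P|\le\eta\}$ has measure at most $C_P\eta^{1/b}$ in the unit cube [23]. Choose $x_1,\dots,x_N$ independently and uniformly in $[0,1]^d$, and put $\eta=N^{-C_1}$. There are at most $n^2N^{2n}$ pairs of sites. For large $C_1$, with probability at least $2/3$, the target values at all inequivalent pairs differ by more than $\eta$.

Now let $\|T-F_*\|_{L^p(\Omega)}\le\varepsilon$. Each $X_u$ is uniform in $\Omega$. By Markov's inequality, the probability that $|T(X_u)-F_*(X_u)|\ge\eta/2$ for some $u$ is at most $N^n(2\varepsilon/\eta)^p$. This is at most $1/3$ if $\varepsilon\le N^{-C_2}$ with $C_2$ large.

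For some vocabulary, therefore, $T$ separates all inequivalent sites. Lemma 1 gives $D(N)\le M(F_*,\varepsilon)$ whenever $\varepsilon\le N^{-C_2}$. In particular, the $G$-UAP implies that $D$ is finite. ∎

### B.2 Proof of Theorem 3

Call a colouring $\chi(x,y)\in\{0,\dots,r\}$ of pairs $x<y$ *expanding* if it is nondecreasing in $y$ for every $x$, or nonincreasing in $x$ for every $y$. If $\chi$ is monotone in one argument in a fixed direction, then $\chi$ or $r-\chi$ is expanding.

**Lemma 2.** *Let $\chi_1,\dots,\chi_L$ be expanding colourings on a finite ordered set $Y$, with $L\ge1$. Let $\ell\ge2$ and $\theta=(4L\ell)^{-(Lr+1)}$, and suppose $\theta|Y|\ge2$. Then there are subsets $Y_1<\dots<Y_\ell$, each of size at least $\theta|Y|$, such that for each $\chi_i$, all pairs meeting two different subsets have the largest colour that $\chi_i$ takes on $Y_1\cup\dots\cup Y_\ell$.*

*Proof.* Put $\eta=1/(4L\ell)$ and start with $Y'=Y$. If $Y'$ has a subset of size at least $\eta|Y'|$ on which some $\chi_i$ has a smaller maximum, pass to that subset. The sum of the maxima drops each time, so this happens at most $Lr$ times. At the end, $\eta|Y'|\ge\theta|Y|$. Let $m_i$ be the maximum of $\chi_i$ on $Y'$.

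Cut $Y'$ into $\ell$ intervals of size at least $|Y'|/(2\ell)$, and let $I$ be one of them. If $\chi_i$ is nondecreasing in its second argument, call $x\in I$ *bad* for $i$ if there is no $y>x$ in $I$ with $\chi_i(x,y)=m_i$. In the other case use the mirror definition. The points of $I$ that are bad for $i$ contain no pair of colour $m_i$, so there are fewer than $\eta|Y'|$ of them.

Delete all bad points. At least $|Y'|/(4\ell)\ge\theta|Y|$ points remain in each interval. By monotonicity, two remaining points in different intervals have colour at least $m_i$, hence exactly $m_i$. ∎

*Proof of Theorem 3.* We write sets as increasing tuples. Constants depend only on $n,K,m$. For $x=(x_1,\dots,x_{n+1})$ and $s\in[n]$, put
$$\mu_{i,s}(x)=\rho\big(\varphi_i(x\setminus x_s),\varphi_i(x\setminus x_{s+1})\big).$$
This is the effect on $\varphi_i$ of moving the $s$-th entry.

**Step 1: nested sets.** We construct $[N]=A_n\supset A_{n-1}\supset\dots\supset A_1$. Let $Z_k$ consist of the $n$ largest elements of $A_k$, and put $z_k=\max A_k$ and $A_k^\circ=A_k\setminus Z_k$. For arguments in $A_k^\circ$, define
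$$\mu^k_{i,s}(x_1,\dots,x_{k+1})=\mu_{i,s}(x_1,\dots,x_{k+1},z_k,\dots,z_{n-1}).$$
We require $A_{k-1}\subset A_k^\circ$ and the following two properties.

- **(E$_k$)**, for $k\ge2$. Let $y<y'$ lie in $A_{k-1}$, and let $S,T\subset\{a\in A_{k-1}:a\le y\}\cup Z_k\cup\dots\cup Z_n$. Replacing $y$ by $y'$ in $S$ and $T$ does not change $\rho(\varphi_i(S),\varphi_j(T))$.
- **(M$_k$).** For $s>k$, the function $\mu^k_{i,s}$ is monotone in its last argument, in a direction independent of the other arguments.

Property (M$_n$) is empty. Assume (M$_k$) with $k\ge2$, and put $Z=Z_k\cup\dots\cup Z_n$. The *table* of $y$ over a set $P$ is the list of all distances $\rho(\varphi_i(S),\varphi_j(T))$ with $S,T\subset P\cup\{y\}$, indexed with $y$ treated as a symbol.

Let $Y^0$ be a largest subset of $A_k^\circ$ with a common table over $Z$. For $t=1,\dots,J$, do the following.

1. Apply Lemma 2 with $\ell=2$ to $Y^{t-1}$. Use one constant colouring and the colourings $(x,y)\mapsto\mu^k_{i,s}(Q,x,y)$, where $s>k$ and $Q$ is a $(k-1)$-subset of $\{a_1,\dots,a_{t-1}\}$. If $\mu^k_{i,s}$ is nonincreasing, use $r-\mu^k_{i,s}$ instead.
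2. Pick $a_t\in Y_1$.
3. Let $Y^t$ be a largest subset of $Y_2$ with a common table over $\{a_1,\dots,a_t\}\cup Z$.

Put $A_{k-1}=\{a_1,\dots,a_J\}$. All of $a_t,\dots,a_J$ lie in $Y^{t-1}$, which gives (E$_k$).

We check (M$_{k-1}$). For $s>k$, we have $\mu^{k-1}_{i,s}(Q,a_t)=\mu^k_{i,s}(Q,a_t,z_{k-1})$, and $z_{k-1}$ lies in the set $Y_2$ of step $t$. Up to the reflection $\mu\mapsto r-\mu$, this value is the maximum of a fixed colouring on the set $Y_1\cup Y_2$ of step $t$. These sets decrease with $t$, so the value is monotone in $a_t$.

For $s=k$, put $w(y)=\varphi_i(Q,y,z_k,\dots,z_{n-1})$, so that $\mu_{i,k}^{k-1}(Q,x)=\rho(w(x),w(z_{k-1}))$. For $x<x'$, property (E$_k$) gives $\rho(w(x),w(x'))=\rho(w(x),w(z_{k-1}))$. The ultrametric inequality then gives $\rho(w(x'),w(z_{k-1}))\le\rho(w(x),w(z_{k-1}))$. This proves (M$_{k-1}$).

In each step, the number of colourings and the length of a table are at most polynomial in $J$. So each step shrinks the available set by a factor of at most $2^{rJ^{O(1)}}$. For $J\ge2^r$, the construction succeeds once $|A_k|\ge2^{J^{C'}}$ for a constant $C'$. Applying this $n-1$ times, for any $C_1$ there is $C$ such that $N\ge\exp^{(n)}(Cr)$ gives $|A_1|\ge2^{C_1r}$.

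We record one consequence. If $x_1,x_2\in A_1^\circ$ and $x_t\in A_{t-2}$ for $t\ge3$, then
$$\mu_{i,s}(x_1,\dots,x_{n+1})=\mu^1_{i,s}(x_1,x_2).\tag{2}$$
Indeed, use (E$_{t-1}$) to replace $x_t$ by $z_{t-2}$, for $t=n+1,\dots,3$ in this order.

**Step 2: the first entry.** Keep every $n$-th element of $A_1^\circ$. The $n-1$ immediate predecessors in $A_1$ of a kept element then lie above all smaller kept elements.

Any two balls of an ultrametric space are nested or disjoint. So the finitely many image points of the $\varphi_i$ can be linearly ordered in such a way that every ball is an interval. Apply the Erdős–Szekeres theorem $K$ times. This gives a set $A'$ of kept elements, of size at least $\lfloor|A_1^\circ|/n\rfloor^{2^{-K}}$, on which each map $x\mapsto\varphi_i(x,z_1,\dots,z_{n-1})$ is weakly monotone. Since balls are intervals, $\mu^1_{i,1}(x,y)$ is nondecreasing in $y$ on $A'$. Together with (M$_1$), this makes every $\mu^1_{i,s}$ monotone in its second argument on $A'$.

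**Step 3: reducing a pair to two variables.** Fix $i,j$ and a type, and let $S,T\subset A'$ have this type. We replace entries of $S$ and $T$ one at a time, in a way that depends only on the type. An entry is *original* if it has not been replaced. An original entry is *private* if it belongs to only one of the two sets.

There are stages $k=n,\dots,1$. At the start of stage $k$, the following conditions hold.

- In each set, the original entries come first.
- One set has exactly $k$ original entries, and the other has at least $k$.
- All other entries lie in $\{z_k\}\cup Z_{k+1}\cup\dots\cup Z_n$.

Stage $k$ consists of these operations.

**(a)** While the largest original entry of $S\cup T$ is private and has position $s>k$ in its set, replace it by the largest unused element of $Z_k\setminus\{z_k\}$. This happens at most $n-k$ times.

**(b)** If $k\ge2$, replace the largest original entry by $z_{k-1}$ in each set containing it. By (E$_k$), this preserves $\rho(\varphi_i(S),\varphi_j(T))$. The entry is either common, or private at position exactly $k$. In both cases the conditions for stage $k-1$ hold afterwards.

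**(c)** If $k=1$, let $v$ be the largest original entry left after (a). It is common, or private at position $1$. In either case, one set has $v$ as its only original entry. Let $x_1<\dots<x_h$ be the original entries below $v$, where $h\ge0$. They are private and are the first $h$ entries of the other set. Replace $x_h,\dots,x_2$, in this order, by the first, second, $\dots$ predecessors of $v$ in $A_1$.

Call the replacements in (a) and (c) *slides*. Every slide moves a private entry at a position $s\ge2$. No replacement changes the position of an entry within its set. An entry replaced in stage $k$ has position at least $k$ and receives a value in $A_k$ in (a), in $A_{k-1}$ in (b), and in $A_1$ in (c). Since (a) acts only at positions above $k$, we have at all times:
$$\text{for } t\ge2,\text{ the } t\text{-th entry of each set lies in }A_{t-1}.\tag{3}$$

The final pair depends only on $x_1$ and $v$. Write $c(x_1,v)$ for its distance. By the spacing in Step 2, $c(x,v)$ is defined for all $x<v$ in $A'$. If $h=0$, it does not depend on $x$.

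We claim that
$$c(x',v)\le\max\{c(x,v),c(x'',v)\}\qquad\text{for }x<x'<x''<v.\tag{4}$$
We may assume $h\ge1$ and, by symmetry, $x_1\in S$. With $v$ fixed, let $w(x)$ be the image under $\varphi_i$ of the final set with first entry $x$. Then $c(x,v)=\rho(w(x),w_0)$ for a fixed point $w_0$. By (2) and (3), $\rho(w(x),w(y))=\mu^1_{i,1}(x,y)$. Step 2 gives
$$\rho(w(x),w(x'))\le\rho(w(x),w(x''))\le\max\{c(x,v),c(x'',v)\}.$$
One more use of the ultrametric inequality proves (4).

By (4), $c=\max\{c^-,c^+\}$, where
$$c^-(x,v)=\min_{y\le x}c(y,v),\qquad c^+(x,v)=\min_{x\le y<v}c(y,v),$$
with $y$ ranging over $A'$. Both functions are monotone in $x$.

**Step 4: the canonical set.** Apply Lemma 2 on $A'$ to all the colourings $\mu^1_{i,s}$ and $c^\pm$, reflected where needed. Their number is bounded, and $\ell$ will be a constant, so $A'$ is large enough when $C_1$ is large. Choose one point from each $Y_t$. All these colourings are constant on pairs of chosen points. Let $B'$ be the chosen points without the smallest one, which we omit to cover the case $h=0$. Let $\nu_{i,s}$ be the constant value of $\mu^1_{i,s}$.

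Fix $i,j$ and a type. Let $\nu$ be the maximum of the numbers $\nu_{i,s}$ over the private positions $s$ of $S$ and the numbers $\nu_{j,s}$ over the private positions of $T$. Put $\nu=0$ if $S=T$.

Let $S,T\subset B'$. A slide at position $s$ of $S$ moves $\varphi_i(S)$ by exactly $\nu_{i,s}$. This follows from (2) and (3), because the union of the old and new sets begins with two original entries. The same holds for $T$. So no replacement in Step 3 changes $\max\{\rho,\nu\}$, and
$$\max\{\rho(\varphi_i(S),\varphi_j(T)),\nu\}=\max\{c,\nu\}.\tag{5}$$
The right side depends only on $i$, $j$ and the type.

It remains to remove $\nu$ from the left side. Take $\ell$ so large that Ramsey's theorem gives $B\subset B'$, of size $\max\{m,2n+1\}$, on which the truth of $\rho(\varphi_i(S),\varphi_j(T))<\nu$ depends only on $i$, $j$ and the type. This $\ell$ does not depend on $r$.

Suppose the inequality is true for some $i$, $j$ and type. Then $\nu>0$, so $\nu$ is attained at a private position, say position $s$ of $S$. Since $|B|\ge2n+1$, there are pairs $(S,T)$ and $(S',T)$ of this type in $B$ that differ only in that entry. By (2), $\rho(\varphi_i(S),\varphi_i(S'))=\nu$. Yet both points are at distance less than $\nu$ from $\varphi_j(T)$, a contradiction. So the left side of (5) is the distance itself for all $S,T\subset B$. ∎

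### B.3 Proof of Theorem 1

The upper bound uses perfect hash families [19].

**Lemma 3.** *For $N\ge2n$, we have $D(N)\le D(2n)\lceil2ne^{2n}\ln N\rceil$.*

*Proof.* A random map $[N]\to[2n]$ is injective on a given $2n$-set with probability $(2n)!/(2n)^{2n}\ge e^{-2n}$. By a union bound, there are $\lceil2ne^{2n}\ln N\rceil$ maps $\pi$ such that every $2n$-set is mapped injectively by one of them.

For each $\pi$ in turn, run a shortest complete protocol over $[2n]$ from the initial states $\pi(u_i)$. Extend its maps $f_t$ arbitrarily to any new states. Given two inequivalent sites, some $\pi$ is injective on the labels of their two words. Their images are inequivalent sites over $[2n]$, so that run separates them. ∎

**Lemma 4.** *There is $C$, depending on $\mathcal G$, such that if $D(N)\le r$ for some $r$ and some $N\ge\exp^{(n)}(C(r+1))$, then $D\le r_n$ everywhere.*

*Proof.* The type of a pair of sites $(u,i),(v,j)$ consists of $i$, $j$ and the relative order of the $2n$ labels. There are at most $r_n$ types, and all of them occur over $[2n]$. A *pattern* is a set of types. A function $s$ on sites *has pattern* $P$ if $s(a)=s(b)$ exactly when the type of $(a,b)$ is in $P$.

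Say that $(P,P')$ is *realized over* $[N']$ if one round turns some function with pattern $P$, on the sites over $[N']$, into a function with pattern $P'$. The same can then be done for every function with pattern $P$, since all of them have the same fibres. A pair realized over $[N'+1]$ is realized over $[N']$ by restriction. There are finitely many pairs of patterns. Hence there is $m\ge2n$ such that every pair realized over $[m]$ is realized over every vocabulary.

Take a complete $r$-round protocol over $[N]$, and put
$$\rho(a,b)=\#\{0\le t\le r:s_t(a)\ne s_t(b)\}.\tag{6}$$
Each state contains the previous one. So $s_t(a)=s_t(b)$ if and only if $\rho(a,b)\le r-t$, and $\rho$ is an ultrametric with values in $\{0,\dots,r+1\}$.

A site is specified by an $n$-set, an ordering of it and a position. This gives $K=n\cdot n!$ maps from $n$-sets to sites. By Theorem 3, there is an $m$-set of labels over which $s_0,\dots,s_r$ have patterns $P_0\supset\dots\supset P_r$.

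Each pair $(P_{t-1},P_t)$ is realized over $[m]$, hence over every vocabulary. Over any vocabulary, the initial state has pattern $P_0$. It can therefore be brought to pattern $P_r$, skipping the steps with $P_{t-1}=P_t$. At most $r_n$ steps remain. Equivalence of sites depends only on their type, and $P_r$ contains only types of equivalent pairs. So the resulting protocol is complete. ∎

Now assume the $G$-UAP. Then $D$ is finite by Proposition 1. If $D$ is bounded, Lemma 4 with large $N$ gives $D\le r_n$, and Proposition 1 gives the first case. If $D$ is unbounded, Lemma 4 gives $N<\exp^{(n)}(C(D(N)+1))$ for all $N$. With Lemma 3, this yields $c\log^{(n)}N\le D(N)\le C\log N$ for large $N$. Proposition 1 then gives the second case. It also excludes the first, because $M(F_*,\varepsilon)\to\infty$. ∎

### B.4 Proof of Theorem 2

By Proposition 1, it suffices to find $g$ with $D(N)=\Theta(\log^{(k)}N)$.

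**Lemma 5.** *Let $J\ge2$. Suppose that for each $g\in\mathcal G$ there is a partition of $\mathbb R^d$ into at most $J$ parts such that $g(X)=0$ whenever all tokens of $X$ lie in one part. Then $D(N)\ge\log(N/(n+1))/\log J$.*

*Proof.* Suppose all words over a set of labels have received only zeros so far. Then the point sent next by a site of such a word depends only on its label. At least a $1/J$ fraction of the labels send points in the same part, and words over these labels again receive zero. So after $r$ rounds there is such a set with at least $N/J^r$ labels. If it has $n+1$ labels or more, two inequivalent sites over it have the same label, and hence the same state. ∎

**The case $k=1$.** Take (1) with $A=-I$, $W=I$ and a smooth $\psi$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Partition $\mathbb R^d$ into finitely many cones, within each of which all inner products are nonnegative. Lemma 5 gives $D(N)\ge c\log N$ for large $N$.

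For the upper bound, spend one round on each ordered pair $(a,b)$ of distinct labels in $[2n]$. Label $a$ sends $e_1$, label $b$ sends $-e_1$, and all others send $0$. The site with label $a$ receives a nonzero vector exactly when $b$ is in its word. So $D(2n)<\infty$, and Lemma 3 applies.

**The mixer for $2\le k\le n$.** Choose $m_0>k$ so that every colouring of the $k$-subsets of an $m_0$-set with $\binom nk$ colours has a monochromatic $(k+1)$-set. In an $n$-uniform hypergraph, a *shadow clique* is a set of vertices each of whose $k$-subsets lies in an edge. We use two kinds of finite weighted $n$-uniform hypergraphs.

- A *test gadget* is arbitrary, and all its edges have weight $w(e)=1$.
- A *naming gadget* has no shadow clique of size $m_0$, and its edges have distinct positive weights.

Take a disjoint union containing one gadget of each kind for every hypergraph allowed for that kind, up to isomorphism. Assign to the countably many vertices $a$ disjoint closed unit balls $O_a\subset\mathbb R^d$ with centres $o_a$.

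For each edge $e\ni a$, choose a smooth $\beta_{e,a}:\mathbb R^d\to[0,1]$ supported in $O_a$, with $\beta_{e,a}(o_a)=1$. We require the *transition sets* $\{0<\beta_{e,a}<1\}$ to be pairwise disjoint. Radial bumps with disjoint transition annuli achieve this, since each vertex lies in finitely many edges. Define
$$\gamma(x_1,\dots,x_n)=\sum_ew(e)\sum_{(a_1,\dots,a_n)\text{ an ordering of }e}\ \prod_{j=1}^n\beta_{e,a_j}(x_j),\qquad[g(X)]_i=\gamma(X)e_1.\tag{7}$$
The sum is locally finite, so $\gamma$ is smooth. It is symmetric, and at most one term is nonzero at any point. At centres, $\gamma(o_{a_1},\dots,o_{a_n})$ equals $w(e)$ if $\{a_1,\dots,a_n\}$ is an edge $e$, and is zero otherwise.

**Upper bound.** We use the standard colouring of shift graphs, in the form of Cole and Vishkin [20]. Put $c_1(a)=a$. Given $c_j$, write its colours in binary. For $a_1<\dots<a_{j+1}$, let $b$ be the first bit at which $c_j(a_1,\dots,a_j)$ and $c_j(a_2,\dots,a_{j+1})$ differ. Let $c_{j+1}(a_1,\dots,a_{j+1})$ consist of $b$ and the $b$-th bit of $c_j(a_1,\dots,a_j)$.

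By induction, $c_j(a_1,\dots,a_j)\ne c_j(a_2,\dots,a_{j+1})$ always holds. So $c_k$ has no monochromatic $(k+1)$-set, and it uses $q=O(\log^{(k-1)}N)$ colours.

The *palette* $\chi(e)$ of an $n$-set $e\subset[N]$ is the set of colours of its $k$-subsets. There are at most $q^{\binom nk}$ palettes, so a palette can be written with $O(\log^{(k)}N)$ bits. For each bit, the $n$-sets on which it equals $1$ form a test gadget. In one round, each site sends the centre corresponding to its label in that gadget, and so learns the bit for its word. After $O(\log^{(k)}N)$ rounds, every site knows the palette of its word.

Now form the hypergraph whose edges are $\{(a,\chi(e)):a\in e\}$, for all $n$-sets $e\subset[N]$. Suppose it has a shadow clique of size $m_0$. Since $k\ge2$, all its vertices have the same palette and distinct labels. The $k$-subsets of these labels then use at most $\binom nk$ colours, which contradicts the choice of $m_0$. So this hypergraph occurs as a naming gadget.

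In a final round, the site with label $a$ sends the centre of $(a,\chi(e))$. The weight that it receives identifies $e$. The set $e$ and its own label determine its equivalence class. Hence $D(N)=O(\log^{(k)}N)$.

**Lower bound.** We first examine one round.

*Claim. There is $m\ge2k$ such that, for any points $x_1,\dots,x_m\in\mathbb R^d$ and any tuple $X'$ of $n-k$ points, the value $\gamma((x_a)_{a\in S},X')$ is constant over the $k$-subsets $S$ of some $2k$-subset of $[m]$.*

Call $S$ *zero* if this value is $0$, *partial* if the nonzero term of (7) has a factor $\beta_{e,a}$ strictly between $0$ and $1$, and *full* otherwise. Choose $\ell\ge\max\{2k,m_0\}$ with $\binom\ell k>\ell+n$, which is possible since $k\ge2$. For large $m$, Ramsey's theorem gives an $\ell$-set whose $k$-subsets are all of one kind. If they are zero, we are done.

Otherwise each $S$ determines an edge. Any two of the $\ell$ points lie in different balls of the same gadget. These balls form a shadow clique of size $\ell\ge m_0$, so the gadget is a test gadget. Different sets $S$ determine different edges. Each of the at most $\ell+n$ points involved lies in the transition set of at most one edge, so the $\binom\ell k$ sets cannot all be partial. They are therefore full, and the value is $1$. This proves the claim.

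Take a complete $r$-round protocol over $[N]$. Reserve the last $n-k$ labels. For a $k$-set $S$ of other labels, let $u(S)$ be $S$ in increasing order, followed by the reserved labels. Suppose $N-n\ge\exp^{(k)}(C(r+1))$ with $C$ large. Apply Theorem 3, with $k$ in place of $n$, to the ultrametric (6) and the maps $\varphi_i(S)=(u(S),i)$ for $i\in[n]$. We obtain an $m$-set $B$.

We show by induction on $t$ that, for words $u(S)$ with $S\subset B$, the state $s_t$ of a site depends only on its label. This is true for $t=0$. If it holds for $t-1$, each label sends a fixed point in round $t$. By the claim, there is a $2k$-set $B_0\subset B$ such that all sites of words $u(S)$ with $S\subset B_0$ receive the same vector. So the assertion for $t$ holds over $B_0$. Every type of a pair of $k$-sets occurs in $B_0$. Over $B$, both equality of labels and equality of states depend only on the two positions and the type. Hence the assertion holds over $B$.

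Since $k\ge2$, there are distinct $k$-subsets of $B$ with a common label. They give inequivalent sites with the same final state, a contradiction. Thus $N-n<\exp^{(k)}(C(r+1))$, and $D(N)\ge c\log^{(k)}N$ for large $N$. ∎

## C Proofs for the applications

### C.1 Proof of Corollary 1

Put $A_s=(A+A^\top)/2$. By Proposition 1, it suffices to estimate $D$. There are three cases.

*Case 1: $x^\top Ax<0$ whenever $Ax\ne0$.* Then $A_s$ is negative semidefinite and $\ker A_s=\ker A$. Hence $A^\top=2A_s-A$ also vanishes on $\ker A$. So $x^\top Ay$ depends only on the projections of $x$ and $y$ to $E=(\ker A)^\perp$.

By compactness, the unit sphere of $E$ has a finite partition such that $x^\top Ay<0$ for $x,y$ in the same part. Partition $\mathbb R^d$ by the direction of the projection to $E$, with $\ker A$ as one more part. Lemma 5 gives the lower bound. For the upper bound, use the protocol from the case $k=1$ of Theorem 2, with $e_1$ replaced by any $x$ with $x^\top Ax<0$.

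*Case 2: $x^\top Ax>0$ for some $x$.* Take $W=I$, and let label $a$ send $2^ax$. It receives $2^a(x^\top Ax)\big(\sum_{b\in u}4^b\big)x$, which determines the set of labels of $u$. So one round suffices.

*Case 3: neither holds.* Then $A_s$ is negative semidefinite, and some $x$ has $Ax\ne0$ and $x^\top Ax=0$. It follows that $A_sx=0$, so $A^\top x=-Ax\ne0$. Choose $y$ with $x^\top Ay=1$. Then $y^\top Ax=-1$.

Put $x_a=x+a\delta y$. For small $\delta>0$, these vectors are nonzero, and
$$\kappa_{ab}=x_a^\top Ax_b=(b-a)\delta+ab\,\delta^2y^\top Ay$$
is positive exactly when $b>a$. Take $W=I$ and let label $a$ send $\Lambda^ax_a$. It receives
$$\Lambda^a\sum_{b\in u,\ b>a}\kappa_{ab}\Lambda^{2b}x_b .$$
For large $\Lambda$, this vector determines the labels of $u$ above $a$. A second round, with the order of the labels reversed, determines those below $a$. ∎

### C.2 Proof of Corollary 2

*Part 1.* Let $\mathcal G$ consist of all maps
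$$[g(X)]_i=\lambda\sum_{\sigma\in S_n}\prod_{j=1}^n\beta_{\sigma(j)}([X]_j)\,e_1,$$
where $\lambda\in\mathbb R$ and $\beta_1,\dots,\beta_n$ are smooth functions with disjoint supports.

Given $X$ and $Y$ as in the statement, take each $\beta_j$ to be a narrow bump equal to $1$ at $[X]_j$. Then $\mathrm{Id}+g$ translates every token of $X$ by $\lambda e_1$ and fixes $Y$. All $2n$ tokens are distinct for all but finitely many $\lambda$.

One round of such a mixer tests whether a word has a given set of labels. So $D(2n)<\infty$, and Lemma 3 gives $D(N)=O(\log N)$. Lemma 5, applied to the $n$ supports and their complement, gives the matching lower bound.

*Part 2.* We may assume $D(2n)<\infty$. Fix a shortest complete protocol $(f_t,g_t)$ over $[2n]$. We choose maps $f'_t$ over $[N]$, with the same mixers $g_t$, so that the following holds for every injection $\iota:[2n]\to[N]$: sites separated at time $t$ by the small protocol have images separated at time $t$ by the large one. This is true for $t=0$.

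Assume it for $t-1$, and regard the values of $f'_t$ as one unknown vector. For a fixed $\iota$, the large state of $\iota(a)$ determines the small state of $a$. So some choice of $f'_t$ makes every $\iota(a)$ send the same point as $a$.

Now let $a$ and $b$ be first separated at time $t$. The difference of the vectors received at $\iota(a)$ and $\iota(b)$ is an analytic function of the unknown vector, and it is not identically zero. There are finitely many triples $(\iota,a,b)$, so some vector avoids all the zero sets. This is the zero-set argument of [1], applied to the points sent instead of the parameters.

Any two sites over $[N]$ lie in the image of one $\iota$. Hence the large protocol is complete. ∎

### C.3 Proof of Corollary 3

Use (7) with $n=2$, no test gadgets, and one naming gadget for each finite triangle-free graph.

If $N<R_q(3)$, split the pairs in $[N]$ into $q$ triangle-free graphs and spend one round on each. In the round for its own graph, each pair receives a weight that identifies it. So $D(N)\le q$.

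Conversely, take a complete $r$-round protocol. By symmetry of $\gamma$, all four sites on a pair $\{a,b\}$ receive the same vector in each round. Colour the pair by the first round in which this vector is nonzero, or by $r+1$ if there is none.

For a pair of colour $t\le r$, the points $x_a,x_b$ sent in round $t$ depend only on their respective labels, and $\gamma(x_a,x_b)\ne0$. A triangle of colour $t$ would therefore give a triangle in a gadget. Two pairs of colour $r+1$ cannot share a label, since the protocol is complete. So there is no monochromatic triangle, and $N<R_{r+1}(3)$. ∎
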